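\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{Nonlinear Extrapolation to the Imaginary $0$-Nearest Neighbour\\
and Its Optimal Sample Size in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest neighbour (NN) classifiers use only the labels and the distances to the query.
In dimension $d$, those with bounded weights need $e^{\Omega(d)}$ observations, even if only one feature is relevant.
Okuno and Shimodaira improved the rate in fixed dimension by extrapolating NN estimators to an imaginary $0$-NN, and they left the high-dimensional case open.
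We prove that a nonlinear extrapolation removes the exponential dependence on $d$.
For binary features, it attains excess risk $\eps$ from $d^{O(s+\log(d/\eps))}$ observations.
Here $s$ measures the analytic complexity of the distribution and need not be known.
It is $O(k)$ for every distribution with $k$ relevant features that are independent of the rest.
It is $0$ when the classes are mixtures of boundedly many zero-free distributions, a nonparametric family that allows all features to be relevant and dependent.
The exponent is optimal, up to a constant factor, among all classifiers, including those that see the feature vectors.
The upper bound extends to categorical and continuous features.
Its proof rests on a propagation-of-smallness inequality for sums of zero-free holomorphic functions.
\end{abstract}

\section{Introduction}

Supervised classification by nearest neighbours asks very little of the data: it needs the observed labels and their distances to the query.
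When the dimension $d$ is fixed, its convergence rates are well understood~\cite{CD,Sam}.
Okuno and Shimodaira~\cite{OS} proposed \emph{multiscale $k$-NN} (MS-$k$-NN), which computes $k$-NN estimators at several scales and extrapolates them to radius $0$ with a polynomial.
Their aim was the rate $n^{-(1+\alpha)\beta/(2\beta+d)}$ of local polynomial classifiers~\cite{AT}, where $\beta$ is the smoothness and $\alpha$ is the margin exponent.
They list high dimensions as future work.

For large $d$ and fixed $\alpha,\beta$, such rates are informative only if $n$ is exponential in $d$.
With fewer observations, all sample points typically lie at almost the same distance from the query, and the nearest one is hardly nearer than the farthest~\cite{BGRS}.

\textbf{Current issue:}
This concentration is commonly taken to mean that distances to the query are useless in high dimensions.
Extrapolation, however, does not require any sample point to be near the query.
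Can the imaginary $0$-NN be reached from points that are all far away, and at what cost?

\textbf{Contribution of this paper:}
We propose \emph{nonlinear multiscale NN} (NMS-NN).
It keeps the two steps of MS-$k$-NN: (1) average the labels at several scales, and (2) extrapolate to scale $0$ by a one-dimensional regression.
The scales are now so large that all observations receive almost the same weight, and the regression function is a ratio of sums of exponentials.
For binary features, its excess risk is at most
\[
 d^{C}e^{s}\,n^{-c/\log d}
\]
on the class $\Q(M,\delta,s)$ of Section~\ref{sec:cond} (Theorem~\ref{th:upper}).
Thus $\log d$ takes the place of $d$ in the exponent.
Theorem~\ref{th:lower} gives a matching lower bound for arbitrary classifiers.
On these classes, discarding everything except the distances to the query therefore costs only a constant factor in $\log n$; see Table~\ref{tab}.
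The main mathematical step is Theorem~\ref{th:key}.
Supplement~\ref{supp:rel} describes the ideas that we borrow and other related works.

\begin{table}[h]
\centering
\caption{Sample size $n$ for a small excess risk $\eps$ on $\Q(M,\delta,s)$, in the range of Theorem~\ref{th:lower}.}
\label{tab}
\begin{tabular}{lll}
\toprule
Classifier & Uses & $\log n$\\
\midrule
$k$-NN; NN with bounded real weights & distances & $\gtrsim d$\\
Any classifier & feature vectors & $\gtrsim (s+\log(d/\eps))\log d$\\
\textbf{NMS-NN} & distances & $\lesssim (s+\log(d/\eps))\log d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Problem setting}

Let $q,d\ge2$ and $[q]=\{1,\dots,q\}$.
The pair $(X,Y)\in[q]^d\times\{0,1\}$ has law $\mathbb{Q}$, and $\eta(x)=\E(Y\mid X=x)$.
Continuous features are treated in Section~\ref{sec:cont}.
The sample $(X_i,Y_i)_{i\le n}$ and the query $(X_*,Y_*)$ are independent copies of $(X,Y)$.
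The excess risk of a classifier $\hat g_n$ is
\[
 \mathcal{E}(\hat g_n)=\mathbb{P}(\hat g_n(X_*)\ne Y_*)-\inf_g\mathbb{P}(g(X_*)\neq Y_*).
\]
A plug-in classifier $\hat g_n=\mathbf{1}(\hat\eta_n\ge1/2)$ satisfies
$\mathcal{E}(\hat g_n)\le2\E|\hat\eta_n(X_*)-\eta(X_*)|$.

\subsection{Notation}

Let $h_i$ be the Hamming distance from $X_i$ to the query.
For binary features it is the squared Euclidean distance.
Densities are taken with respect to the uniform probability measure, and $\mu_I$ is the density of the subvector $X_I$, for $I\subset[d]$.
For $p:[q]^I\to\mathbb{R}$ and $w\in\mathbb{C}$, put
\[
 \T_wp(x)=q^{-|I|}\sum_{u\in[q]^I}p(u)\prod_{i\in I}\bigl(1-w+qw\mathbf{1}(u_i=x_i)\bigr).
\]
This is a polynomial in $w$ of degree at most $|I|$.
For $w\in[0,1]$ it smooths $p$ with the kernel of Aitchison and Aitken~\cite{AA}.
The value $\T_0p$ is the global mean, and $\T_1p=p$.
Hence $w=0$ corresponds to $n$-NN, and $w=1$ to the imaginary $0$-NN.

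For $\delta\in(0,1/2]$, let $\Omega_\delta=\{w\in\mathbb{C}:\operatorname{dist}(w,[0,1])<\delta\}$.
We write $D_r=\{z\in\mathbb{C}:|z|\le r\}$.
Positive constants $c,C$ may change from line to line.

\subsection{Conditions}\label{sec:cond}

The analysis in~\cite{OS} assumes that $\mu$ and $\eta\mu$ are H\"older, where $\mu$ is the density of $X$.
Our conditions concern the same two functions, and they remain meaningful as $d$ grows.

\begin{defi}[Zero-free density]
A density $\pi$ is \emph{$\delta$-zero-free} if $\T_w\pi(x)\ne0$ for all $x$ and all $w\in\Omega_\delta$.
\end{defi}

\begin{defi}[The class $\Q(M,\delta,s)$]\label{def:class}
Let $M\in\mathbb{N}$ and $s\ge0$.
We write $\mathbb{Q}\in\Q(M,\delta,s)$ if there are a set $I\subset[d]$ and $\delta$-zero-free densities $\pi_1,\dots,\pi_M$ on $[q]^I$ such that
\begin{itemize}
\item[(C-1)] $X_{[d]\setminus I}$ is independent of $(X_I,Y)$;
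\item[(C-2)] for each $x\in[q]^I$, there are holomorphic functions $\alpha_j,\beta_j$ on $\Omega_\delta$, bounded in modulus by $e^s$, with
\[
 \T_w(\eta\mu_I)(x)=\sum_{j=1}^M\alpha_j(w)\T_w\pi_j(x),\qquad
 \T_w\mu_I(x)=\sum_{j=1}^M\beta_j(w)\T_w\pi_j(x).
\]
\end{itemize}
\end{defi}

The set $I$ may be all of $[d]$, and the law of the features outside $I$ is arbitrary.
The classifier does not know $I$, the $\pi_j$ or $s$.
The following examples are verified in Supplement~\ref{supp:ex}.

\begin{prop}[Examples]\label{prop:ex}\leavevmode
\begin{enumerate}[(i)]
\item \emph{Irrelevant features.}
If (C-1) holds with $|I|\le k$, then (C-2) holds with $M=1$, $\pi_1\equiv1$ and $s=k\log(2q)$.
In particular, every distribution belongs to the class with $s=d\log(2q)$.
\item \emph{Mixtures.}
If both class-conditional densities of $X_I$ are mixtures of $\pi_1,\dots,\pi_M$, then (C-2) holds with $s=0$.
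No separation of the components or lower bound on their weights is needed.
\item \emph{Weak dependence with hidden variables.}
Let $\nu_1,\dots,\nu_{d'}$, $d'\ge d$, be probability measures on arbitrary spaces.
Let $\sigma$ have law proportional to $\exp(\sum_AU_A(\sigma_A))\prod_i\nu_i(\mathrm{d}\sigma_i)$, where $A$ ranges over subsets of $[d']$ and
\begin{equation}\label{eq:weak}
 \max_i\sum_{A\ni i}3^{|A|}\|U_A\|_\infty\le1/8 .
\end{equation}
For $i\le d$, let the $i$-th feature be a function $t_i(\sigma_i)\in[q]$ with $b\le q\,\nu_i(t_i=a)\le1/b$ for all $a\in[q]$.
Then the density of the features is $(b/6)$-zero-free.

Moreover, suppose that the density of $X$ is a mixture of $M$ such densities, and that $\eta(x)=\sum_A\eta_A(x_A)$ with $\sum_A3^{|A|}\|\eta_A\|_\infty\le e^s$.
Then $\mathbb{Q}\in\Q(M,b/6,s)$.
\item \emph{Strong dependence.}
Let $Z\in\{0,1\}^d$ satisfy $\E\prod_i\lambda_i^{Z_i}\ne0$ whenever all $\operatorname{Re}\lambda_i>0$.
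Uniform spanning trees and projection determinantal processes have this property~\cite{COSW}.
Flipping each bit of $Z$ independently with probability $\delta/2$ gives a $\delta$-zero-free density.
\end{enumerate}
\end{prop}

\section{Weighted NN classifiers in high dimensions}

Consider the estimator $\hat\eta_n(x)=\sum_iW_iY_i$.
The weights may depend on the query $x$, on $h_1,\dots,h_n$ and on independent randomization, and they satisfy
$\sum_iW_i=1$ and $\sum_i|W_i|\le A$.
The case $A=1$ covers $k$-NN and all non-negative radial kernels.
MS-$k$-NN is covered when its extrapolation coefficients stay bounded, as in condition (C-3) of~\cite{OS}.
The next statement is a version of the familiar curse of dimensionality.

\begin{prop}\label{prop:knn}
Let $X$ be uniform on $\{0,1\}^d$ and let $\eta(x)=1/6+x_1/2$.
This distribution belongs to $\Q(1,1/2,0)$.
If $n\le\frac14\exp(d/(72A^2))$, the plug-in classifier of every estimator above has excess risk at least $1/240$.
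\end{prop}

\begin{proof}
With $I=\{1\}$ we have $\T_w\mu_I=1$ and $\T_w(\eta\mu_I)=5/12\pm w/4$, which proves the first claim.

Fix a query with $x_1=1$, whose Bayes label is $1$.
Given the distances, the labels are independent with means $2/3-h_i/(2d)$.
By Hoeffding's inequality, with probability at least $1/2$ we have $|h_i/d-1/2|\le1/(12A)$ for all $i$.
The conditional mean of $\hat\eta_n(x)$ is then at most $11/24$.
Its centred part $\xi$ satisfies $\E\xi^4\le5(\E\xi^2)^2$, so H\"older's inequality gives $(\E|\xi|)^2\ge\E\xi^2/5$.
The Cauchy--Schwarz inequality gives $(\E|\xi|)^2\le4\,\mathbb{P}(\xi<0)\,\E\xi^2$.
Hence $\mathbb{P}(\xi<0)\ge1/20$.
Such queries have probability $1/2$ and $|2\eta-1|=1/3$, so the excess risk is at least $\frac12\cdot\frac1{20}\cdot\frac12\cdot\frac13$.
\end{proof}

\section{Proposed nonlinear multiscale NN}

\subsection{Nonlinear multiscale NN}

\paragraph{Underlying idea:}
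For $w\in[0,1)$, consider the weighted NN estimator
\begin{equation}\label{eq:nw}
 \hat\eta(w)=\frac{\sum_iK_w(h_i)Y_i}{\sum_iK_w(h_i)},\qquad
 K_w(h)=(1-w)^h\bigl(1+(q-1)w\bigr)^{d-h}.
\end{equation}
Its population version is $\T_w(\eta\mu_I)/\T_w\mu_I$, since by (C-1) the other features contribute the same factor to the numerator and the denominator.
We want its value at $w=1$, but we can estimate it accurately only near $w=0$.
A zero-free function $\T_w\pi_j$ may change by a factor $e^{\Theta(d)}$ between these two points.
Its logarithm, however, is well approximated by a polynomial of degree $O(\log d)$, as in Barvinok's interpolation method~\cite{Bar}.
We therefore fit a ratio of sums of exponentials of polynomials.

\paragraph{Definition of NMS-NN:}
Define the following quantities, which depend only on $\delta$:
\[
 \theta=1-e^{-1-4/\delta},\quad
 \psi(z)=-\frac\delta4\log(1-\theta z),\quad
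 z_*=\frac{1-e^{-4/\delta}}{\theta},\quad
 R=\frac{1-e^{-2-4/\delta}}{\theta},\quad
 C_0=\frac{8R}{\delta(R-1)}.
\]
Then $1/2<z_*<1<R$, $\psi(0)=0$, $\psi(z_*)=1$ and $C_0>10^3$. Put
\[
 B=C_0qd,\qquad V=\Bigl\lfloor\frac{\log n}{3\log B}\Bigr\rfloor,\qquad \tau=B^{-V}.
\]

\emph{Step 1.}
For $v\in[V]$, compute $\hat\eta_v=\hat\eta(\psi(z_v))$ by \eqref{eq:nw}, where $z_v=v/(VB^2)$.

\emph{Step 2.}
A \emph{candidate} consists of polynomials $\tilde a_j,\tilde b_j,\tilde\varphi_j$, $j\in[M]$, of degree at most $V$.
Their coefficients are integer multiples of $\tau/(V+1)$, and $\tilde\varphi_j(0)=0$.
The $\ell_1$ norm of the coefficients is at most $1$ for each $\tilde a_j$ and $\tilde b_j$, and at most $B$ for each $\tilde\varphi_j$.
Write
\[
 \tilde G=\sum_j\tilde a_je^{\tilde\varphi_j},\qquad
 \tilde H=\sum_j\tilde b_je^{\tilde\varphi_j},\qquad
 \tilde\Sigma=\sum_je^{\tilde\varphi_j}.
\]
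Select a candidate that solves
\begin{equation}\label{eq:fit}
 \text{maximize }\ \frac{\tilde H(z_*)}{\tilde\Sigma(z_*)}
 \quad\text{subject to}\quad
 |\tilde G(z_v)-\hat\eta_v\tilde H(z_v)|\le10M\tau\quad(v\in[V]).
\end{equation}
The zero candidate is always feasible.
The \emph{NMS-NN estimator} $\hat\eta_n(X_*)$ is $\tilde G(z_*)/\tilde H(z_*)$, clipped to $[0,1]$.
We set it to $1/2$ if $V=0$ or $\tilde H(z_*)=0$.
The \emph{NMS-NN classifier} is its plug-in classifier.

The constraint in \eqref{eq:fit} makes $\tilde G/\tilde H$ fit the label averages.
The objective keeps the denominator away from zero at the point to which we extrapolate.

\subsection{Convergence rate for NMS-NN classifier}

\begin{theo}\label{th:upper}
There are $c,C>0$, depending only on $M$ and $\delta$, such that for all $n,q,d,s$ and all $\mathbb{Q}\in\Q(M,\delta,s)$, NMS-NN satisfies
\[
 \mathcal{E}(\hat g_n)\le2\E|\hat\eta_n(X_*)-\eta(X_*)|\le(qd)^Ce^s\,n^{-c/\log(qd)}.
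\]
If all $\pi_j\equiv1$ and \eqref{eq:fit} is restricted to $\tilde\varphi_j=0$, the factor $(qd)^C$ can be replaced by $C$.
\end{theo}

Thus $n=(qd)^{O(s+\log(qd/\eps))}$ observations suffice for excess risk $\eps$.
Computing the distances costs $O(nd)$, and \eqref{eq:fit} has $B^{O(V^2)}$ candidates.
For $s=O(\log d)$, the running time is therefore also quasi-polynomial in $qd/\eps$.
For $k$ relevant binary features, the last assertion gives $n=d^{O(k+\log(1/\eps))}$ under (C-1) alone.
This is polynomial in $d$, in contrast to Proposition~\ref{prop:knn}.

\medskip
\noindent\textit{Sketch of Proof:}
Cross-multiplying the true ratio and a fitted ratio gives a sum of exponentials that is very small near $z=0$.
We must show that it is small at $z_*$.
Its terms can be as large as $e^{B}$, so a direct application of the three-circles theorem would require exponentially accurate data.
We cannot take logarithms either, because the sum may have zeros.
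The following theorem shows that accuracy $B^{-O(\log B)}$ is enough.
The full proofs are in Supplements~\ref{supp:key} and~\ref{supp:upper}.

\begin{theo}[Propagation of smallness]\label{th:key}
For $m\in\mathbb{N}$ and $r_*\in[1/2,1)$, there are $c,C>0$ with the following property.
Let $B\ge2$.
Let $a_j,\varphi_j$, $j\in[m]$, be holomorphic on the open unit disc, with $|a_j|\le1$, $|\varphi_j|\le B$ and $\varphi_j(0)=0$.
Put $F=\sum_ja_je^{\varphi_j}$.
If $N\ge C\log B$ and $|F|\le B^{-N}$ on $D_{1/B^2}$, then
\[
 |F(z)|\le e^{-cN}\sum_{j=1}^m|e^{\varphi_j(z)}|\qquad(z\in D_{r_*}).
\]
\end{theo}

\subsection{Optimality among all classifiers}

Let $n_*(\eps)$ be the least $n$ for which some classifier has excess risk less than $\eps$ throughout $\Q(M,\delta,s)$.
The classifier may use the full feature vectors, randomization and unlimited computation.

\begin{theo}\label{th:lower}
Let $q=2$ and $M\ge2$.
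Suppose that $d$ exceeds an absolute constant, that $\eps\le1/16$, and that $s+\log(1/\eps)\le d^{1/10}$. Then
\[
 \log n_*(\eps)\asymp\Bigl(s+\log\frac d\eps\Bigr)\log d ,
\]
with constants depending only on $M$ and $\delta$. NMS-NN attains this order.
\end{theo}

The upper bound follows from Theorem~\ref{th:upper}.
The lower bound is proved in Supplement~\ref{supp:lower}.

\subsection{Using continuous features}\label{sec:cont}

For $X\in[0,1]^d$, divide each axis into $q$ equal cells and apply NMS-NN to the cell indices.
The distance is then the number of coordinates in which two points fall into different cells.

\begin{coro}
Let $|\eta(x)-\eta(x')|\le L\|x-x'\|_\infty^\beta$, with $L\ge1$ and $\beta\in(0,1]$.
Let $\eps\le1/2$ and $q=\lceil(L/\eps)^{1/\beta}\rceil$, and suppose that the discretized distribution belongs to $\Q(M,\delta,s)$.
Then the excess risk is at most $4\eps$ whenever
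\[
 \log n\ge C_{M,\delta,\beta}\bigl(s+\log(dL/\eps)\bigr)\log(dL/\eps).
\]
\end{coro}

\begin{proof}
Discretization changes $\eta$ by at most $Lq^{-\beta}\le\eps$. Apply Theorem~\ref{th:upper}.
\end{proof}

For example, let both classes be mixtures of the fields in Proposition~\ref{prop:ex}(iii), where $\nu_1,\dots,\nu_d$ have densities in $[b,1/b]$ on $[0,1]$.
Then $s=0$ and $\delta=b/6$ for every $q$.
The interactions may be unknown nonparametric functions, and they may involve any number of hidden variables.

\section{Conclusion and future works}

Concentration of distances defeats local averaging, but extrapolation can still recover the label probability at the query.
On $\Q(M,\delta,s)$, it does so with the optimal order of $\log n$.

Our constants are large and grow quickly with $M$ and $1/\delta$, so we do not claim that the procedure is practical.
The optimality is minimax, and on particular subclasses, methods that use the coordinates need fewer observations.
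It remains to find the best dependence on $M$, to replace the exhaustive search in \eqref{eq:fit}, and to treat continuous features with the Euclidean distance.

\appendix
\section*{Supplementary Material}

\section{Related works}\label{supp:rel}

The two-step scheme comes from~\cite{OS}, and local radial regression~\cite{CONS} develops it in fixed dimension.
Approximating the logarithm of a zero-free polynomial, after a logarithmic change of variable, is Barvinok's method~\cite{Bar}.
That method starts from a known model and treats one zero-free function.
Here the model is unknown, and only a ratio of sums is observed.
With $\tilde\varphi_j=0$, the fit \eqref{eq:fit} is a form of Pad\'e approximation.
Recovering a point probability from Hamming distances by analytic continuation also appears in population recovery~\cite{MS,PSW}, where a known noise channel is inverted.

Theorem~\ref{th:key} is related to the Tur\'an--Nazarov inequality~\cite{Naz}, which concerns linear exponents.
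Extracting a linear relation from a minimal small Wronskian, as in Lemma~\ref{lem:rel}, is the method of Bloch and Cartan~\cite{Car}; see~\cite{EXZ} for a recent quantitative version.
Our addition is Lemma~\ref{lem:prop}, which passes through a growing number of scales while losing only a constant factor in $N$.
Zero-freeness under weak interactions is classical~\cite{DS}; see also~\cite{Bar2}.
We include a proof of the version that we need.

The low-degree algorithm~\cite{LMN} has recently been extended to high-temperature graphical models~\cite{CGMV}.
There are also methods for mixtures of product distributions~\cite{FOS}, of graphical models~\cite{AHHK} and of exponential families~\cite{SS}, and for Boltzmann machines~\cite{GKK}.
These methods use the coordinates of the observations, whereas NMS-NN uses one distance per observation.

\section{Proof of Theorem~\ref{th:key}}\label{supp:key}

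\subsection{Definitions of symbols}

In this section, constants depend only on $m$ and $r_*$.
Put $f_j=e^{\varphi_j}$, $\kappa=r_*^{-1/4}$ and $\|u\|_r=\max_{D_r}|u|$.
For $T\subset[m]$, define the normalized Wronskian
\[
 \W_T=\det\bigl(f_j^{(k)}/f_j\bigr)_{0\le k<|T|,\ j\in T}.
\]
It equals $1$ if $|T|\le1$.
It is a polynomial in the derivatives of the $\varphi_j$, and $\kappa^3r_*=r_*^{1/4}<1$.
Cauchy's estimates therefore give
\begin{equation}\label{eq:wb}
 \|\W_T\|_{\kappa^3r_*}\le B^C .
\end{equation}

A \emph{sum on $S$} is a function $F=\sum_{j\in S}c_jf_j$ with constant coefficients $|c_j|\le1$.
We call it \emph{$(r,N)$-small on $S$} if, throughout $D_r$,
\begin{equation}\label{eq:small}
 |F|\le r^N\min_{j\in S}|f_j|,\qquad \max_{i,j\in S}|\varphi_i-\varphi_j|\le N\log(1/r).
\end{equation}
This property persists when an index with coefficient zero is removed from $S$.
We also use a weaker pair of bounds on a disc $D_\rho$ with $\rho\le r_*$:
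\begin{equation}\label{eq:loose}
 |F|\le\rho^{c_1N}\max_{j\in S}|f_j|,\qquad \max_{i,j\in S}|\varphi_i-\varphi_j|\le C_1N\log(1/\rho),
\end{equation}
where $c_1\le1\le C_1$ are constants.

\paragraph{Shrinking.}
Suppose that \eqref{eq:loose} holds.
Put $r'=c_1\rho/(2C_1)$, and define $N'$ by $(r')^{N'}=\rho^{c_1N/2}$.
Since $\varphi_j(0)=0$, the Schwarz lemma gives $|\varphi_i-\varphi_j|\le N'\log(1/r')$ on $D_{r'}$.
It follows that $F$ is $(r',N')$-small on $S$, with $r'\asymp\rho$ and $N'\asymp N$.

\subsection{Lemmas}

The first lemma is a standard minimum modulus estimate.

\begin{lem}\label{lem:min}
Let at most $m$ functions $u_j$ be holomorphic near $D_{\kappa^3\rho}$, with $\|u_j\|_{\kappa^3\rho}\le e^A$ and $\|u_j\|_\rho\ge e^{-A}$.
Then there is $t\in[\kappa\rho,\kappa^2\rho]$ such that $|u_j|\ge e^{-CA}$ on the circle $|z|=t$, for every $j$.
\end{lem}

\begin{proof}
Scale so that $\rho=1$.
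The function $A-\log|u_j|$ is the sum of a non-negative harmonic function and the Green functions of the disc with poles at the zeros of $u_j$.
Its value at some $z_j\in D_1$ is at most $2A$.
Each summand $v$ satisfies
\[
 \int_\kappa^{\kappa^2}\max_{|z|=t}v(z)\,\mathrm{d}t\le Cv(z_j).
\]
Indeed, if $v$ is harmonic on $|z|<\kappa^{5/2}$, this is Harnack's inequality.
Otherwise $v(z_j)\ge c$, and the integral is bounded because the singularity is logarithmic.
Add these inequalities over the summands and over $j$, and choose $t$ at which the total integrand is at most its average.
\end{proof}

\begin{lem}[A small Wronskian gives a relation]\label{lem:rel}
Let $\rho\le r_*$, $N\ge C\log B$ and $\|\W_S\|_\rho\le\rho^N$.
Then there are $T\subset S$ and a sum on $T$, with $\max_j|c_j|=1$, that satisfies \eqref{eq:loose} on $D_\rho$ with $T$ in place of $S$.
\end{lem}

\begin{proof}
Let $\Lambda$ be a large constant, and put $A_k=\Lambda^{k-|S|}N\log(1/\rho)$.
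Choose a minimal $T\subset S$ with $\|\W_T\|_\rho\le e^{-A_{|T|}}$.
Then $|T|\ge2$.
Put $A=A_{|T|-1}$.
By taking the constant in $N\ge C\log B$ large in terms of $\Lambda$, we ensure that $A\ge1$ and that the bound in \eqref{eq:wb} is at most $e^A$.
The three-circles theorem gives $\|\W_T\|_{\kappa^2\rho}\le e^{A-\Lambda A/3}$.

Let $u_j=\pm\W_{T\setminus\{j\}}$ be the cofactors of the last row of $\W_T$.
The first row consists of ones, so
\begin{equation}\label{eq:cof}
 \sum_{j\in T}u_j=0 .
\end{equation}
By minimality, $\|u_j\|_\rho>e^{-A}$.
Lemma~\ref{lem:min} gives a circle $\Gamma$, of radius in $[\kappa\rho,\kappa^2\rho]$, on which $e^{-C_2A}\le|u_j|\le e^A$ for all $j$.
The constant $C_2$ does not depend on $\Lambda$.

Put $y_j=u_j/f_j$.
Up to sign, $y_j/y_i$ is the ratio of the ordinary Wronskians of $(f_k)_{k\in T\setminus\{j\}}$ and $(f_k)_{k\in T\setminus\{i\}}$.
Jacobi's identity for ordinary Wronskians states that
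\[
 W\bigl(W(\mathbf f,f_i),W(\mathbf f,f_j)\bigr)=W(\mathbf f)\,W(\mathbf f,f_i,f_j).
\]
It gives, for $i\ne j$,
\[
 \frac{(y_j/y_i)'}{y_j/y_i}=\pm\frac{\W_T\,\W_{T\setminus\{i,j\}}}{u_iu_j}.
\]
For large $\Lambda$, the right side has modulus at most $e^{-\Lambda A/4}$ on $\Gamma$.

Fix $z_0\in\Gamma$, choose $i$ maximizing $|y_i(z_0)|$, and put $c_j=y_j(z_0)/y_i(z_0)$.
Integration along $\Gamma$ yields
\begin{equation}\label{eq:ratio}
 c_j\frac{f_j}{f_i}=\frac{u_j}{u_i}\bigl(1+O(e^{-\Lambda A/4})\bigr)\quad\text{on }\Gamma .
\end{equation}
Sum over $j$ and use \eqref{eq:cof}.
For large $\Lambda$, we obtain $|\sum_jc_jf_j/f_i|\le e^{-A}$ on $\Gamma$, and hence on $D_\rho$ by the maximum principle.

By \eqref{eq:ratio}, $\operatorname{Re}(\varphi_j-\varphi_i)$ has oscillation at most $CA$ on $\Gamma$.
Its mean on $\Gamma$ is zero.
The Borel--Carath\'eodory inequality therefore gives $|\varphi_j-\varphi_i|\le CA$ on $D_\rho$.
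Since $A\asymp N\log(1/\rho)$, both bounds in \eqref{eq:loose} hold.
\end{proof}

\begin{lem}[Propagation across scales]\label{lem:prop}
Let $r\le r_*$ and $N\ge C\log(B/r)$.
If $F$ is $(r,N)$-small on $S$, then $|F|\le e^{-cN}\max_{j\in S}|f_j|$ on $D_{r_*}$.
\end{lem}

\begin{proof}
We use induction on $|S|$, changing $c$ and $C$ at each of the at most $m$ steps.
If all coefficients have modulus at most $r^{N/2}$, the claim is immediate.
This includes the case $|S|=1$.
So suppose that $|c_i|>r^{N/2}$ for some $i$.

\emph{(i) The Wronskian is small at every scale.}
Replacing column $i$ of $\W_S$ by $(F^{(k)}/f_i)_k$ gives the determinant $c_i\W_S$.
We have $F^{(k)}/f_i=(\partial_z+\varphi_i')^k(F/f_i)$, and $|F/f_i|\le r^N$ on $D_r$.
By Cauchy's estimates,
\[
 \|\W_S\|_{r/2}\le(B/r)^Cr^{N/2}\le r^{N/3}.
\]
For $\rho\in[r,r_*]$, apply the three-circles theorem with inner radius $r/2$ and outer radius $r_*^{1/4}$.
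The inner circle receives the weight
\[
 \frac{\log(r_*^{1/4}/\rho)}{\log(2r_*^{1/4}/r)}\ge c\,\frac{\log(1/\rho)}{\log(1/r)}.
\]
Together with \eqref{eq:wb}, this gives $\|\W_S\|_\rho\le\rho^{cN}$ for every $\rho\in[r,r_*]$, with one constant $c$.

\emph{(ii) There is a relation at every scale.}
Put $\rho_0=r$ and $\rho_{k+1}=\min\{\sqrt{\rho_k},r_*\}$, stopping at $\rho_K=r_*$.
For a large enough constant in the hypothesis, $K\le N$.
At each $\rho_k$, Lemma~\ref{lem:rel} gives a set $T_k\subset S$ and a sum $F_k$ on $T_k$.
The largest coefficient of $F_k$ has modulus $1$, and $F_k$ satisfies \eqref{eq:loose} for $T_k$ on $D_{\rho_k}$.
The constants do not depend on $k$.

Let $\ell$ be the first $k$ with $T_k\ne S$, and let $\ell=K$ if there is none.
We claim that
\begin{equation}\label{eq:last}
 |F_\ell|\le e^{-cN}\max_{j\in S}|f_j|\quad\text{on }D_{r_*}.
\end{equation}
If $T_\ell=S$, then $\rho_\ell=r_*$ and this is \eqref{eq:loose}.
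Otherwise it follows from shrinking and the induction hypothesis.

\emph{(iii) Consecutive relations differ by a shorter relation.}
Put $F_{-1}=F$ and $\rho_{-1}=r$.
For $-1\le k<\ell$, choose an index $j_k$ at which the coefficient of $F_{k+1}$ has modulus $1$.
There is $\lambda_k$, with $|\lambda_k|\le1$, such that
\[
 \Delta_k=\tfrac12(F_k-\lambda_kF_{k+1})
\]
is a sum on $S\setminus\{j_k\}$.
Since $k<\ell$, the second bound in \eqref{eq:loose} holds on $D_{\rho_k}$ for the whole set $S$.
Since $\rho_k\le\rho_{k+1}\le\sqrt{\rho_k}$, we also have
$|\Delta_k|\le\rho_k^{c_1N/2}\max_{j\in S}|f_j|$ on $D_{\rho_k}$.

Shrinking shows that $\Delta_k$ is $(r',N')$-small on $S$, with $r'\ge cr$ and $N'\ge cN$.
It is then also $(r',N')$-small on $S\setminus\{j_k\}$.
By the induction hypothesis, $\Delta_k$ satisfies the bound in \eqref{eq:last}.

Finally, iterate $F_k=2\Delta_k+\lambda_kF_{k+1}$ for $k=-1,\dots,\ell-1$.
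This gives $|F|\le(2K+3)e^{-cN}\max_{j\in S}|f_j|$ on $D_{r_*}$.
As $K\le N$ and $N$ is large, the factor $2K+3$ is absorbed by halving $c$.
\end{proof}

\subsection{Main body of the proof}

Write $a_j=(2+a_j(0))e^{\gamma_j}-2$, where $\gamma_j=\log(2+a_j)-\log(2+a_j(0))$.
Then $\gamma_j(0)=0$ and $|\gamma_j|\le2$.
Thus $F/3$ is a sum of $2m$ exponentials with constant coefficients of modulus at most $1$.
Their exponents $\varphi_j+\gamma_j$ and $\varphi_j$ are bounded by $2B$.
By the Schwarz lemma, they are bounded by $1$ on $D_{1/B^2}$.
Hence $F/3$ is $(B^{-2},N/4)$-small.
Lemma~\ref{lem:prop}, with $2m$ and $2B$ in place of $m$ and $B$, gives
$|F|\le3e^2e^{-cN}\max_j|e^{\varphi_j}|$ on $D_{r_*}$.
Halving $c$ absorbs the factor $3e^2$.\qed

\section{Proof of Theorem~\ref{th:upper}}\label{supp:upper}

Constants depend only on $M$ and $\delta$.
We may assume that $V\ge C\log B$ for a large $C$.
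Otherwise the claimed bound exceeds $2$, once the exponent of $qd$ is large enough.
Fix a query, and write $x$ for its coordinates in $I$, so that $\mu_I(x)>0$.

\paragraph{(i) The true regression function.}
On $D_R$, the real part of $\psi$ lies in $[-\delta/4,1+\delta/2]$, and its imaginary part has modulus at most $\pi\delta/8$.
Hence $\psi(D_R)$ lies in the convex set $\Omega_{3\delta/4}$.

Factor $\T_w\pi_j(x)=\prod_\zeta(1-w/\zeta)$.
There are at most $d$ roots $\zeta$, and each is at distance at least $\delta/4$ from $\Omega_{3\delta/4}$.
Integrating the logarithmic derivative from $0$ shows that
$\varphi_j(z)=\log\T_{\psi(z)}\pi_j(x)$ satisfies $\varphi_j(0)=0$ and $|\varphi_j|\le8d/\delta$ on $D_R$.

We may assume that $\alpha_j$ is real on the real axis, by replacing it with $(\alpha_j(w)+\overline{\alpha_j(\bar w)})/2$.
The same applies to $\beta_j$.
Put $a_j=(\alpha_j\circ\psi)/(C_0e^s)$ and $b_j=(\beta_j\circ\psi)/(C_0e^s)$.
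By Cauchy's estimates, the Taylor coefficients of $a_j$, $b_j$ and $\varphi_j$ have $\ell_1$ norm at most $1$, $1$ and $B$, respectively.

Define $G=\sum a_je^{\varphi_j}$, $H=\sum b_je^{\varphi_j}$ and $\Sigma=\sum e^{\varphi_j}$.
By (C-2),
\[
 \frac{G(z_*)}{H(z_*)}=\eta(x),\qquad
 t:=\frac{H(z_*)}{\Sigma(z_*)}=\frac{\mu_I(x)}{C_0e^s\sum_j\pi_j(x)}.
\]

\paragraph{(ii) Sampling error.}
Since $0<\psi(z_v)\le B^{-2}$, all weights $K_{\psi(z_v)}(h_i)$ lie in $[1/2,2]$.
Put $\eta_v=G(z_v)/H(z_v)\in[0,1]$.
By (C-1), the variables $K_{\psi(z_v)}(h_i)(Y_i-\eta_v)$ have mean zero.
Since $\tau\ge n^{-1/3}$, Hoeffding's inequality shows that
\begin{equation}\label{eq:event}
 |\hat\eta_v-\eta_v|\le\tau\qquad(v\in[V])
\end{equation}
holds with probability at least $1-2V\exp(-n^{1/3}/32)$.
We work on this event.

\paragraph{(iii) A feasible candidate.}
Truncate the series of $a_j,b_j,\varphi_j$ at degree $V$, and round the coefficients towards zero to the grid.
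This gives a candidate.

On $D_{1/B^2}$, each of these functions changes by at most $2\tau$, and all the exponentials have modulus at most $1.1$.
So $G$ and $H$ each change by at most $4.4M\tau$.
By \eqref{eq:event}, $|G(z_v)-\hat\eta_vH(z_v)|\le1.1M\tau$.
Hence the candidate is feasible.

At $z_*$, each function changes by at most $Bz_*^V+\tau\le e^{-cV}$.
The ratio $H/\Sigma$ is an average of the $b_j$ with weights proportional to $e^{\varphi_j}$, so it changes by at most $Ce^{-cV}$.
From now on, tildes denote the candidate selected by \eqref{eq:fit}.
We have shown that
\begin{equation}\label{eq:den}
 \tilde t:=\tilde H(z_*)/\tilde\Sigma(z_*)\ge t-Ce^{-cV}.
\end{equation}

\paragraph{(iv) Extrapolation.}
Consider
\[
 F=\tfrac12(G\tilde H-H\tilde G)=\sum_{i,j\in[M]}\tfrac12(a_i\tilde b_j-b_i\tilde a_j)\,e^{\varphi_i+\tilde\varphi_j}.
\]
The identity $2F=\tilde H(G-\hat\eta_vH)-H(\tilde G-\hat\eta_v\tilde H)$ gives $|F(z_v)|\le C\tau$.
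Also, $|F|\le C$ on $D_{1/B}$.

Let $P$ be the polynomial of degree less than $V$ that interpolates $F$ at $z_1,\dots,z_V$.
On $D_{1/B^2}$, Lagrange's formula gives
\[
 |P|\le C\tau\sum_{v=1}^V\frac{(2V)^{V-1}}{(v-1)!\,(V-v)!}\le C\tau(4e)^V .
\]
Hermite's contour formula on $|z|=1/B$ gives $|F-P|\le C(4/B)^V$ on the same disc.
Since $B>10^3$ and $V$ is large,
\begin{equation}\label{eq:tiny}
 |F|\le C(4e/B)^V\le(2B)^{-V/2}\quad\text{on }D_{1/B^2}.
\end{equation}
Apply Theorem~\ref{th:key} with $m=M^2$, $r_*=z_*$, $N=V/2$, and $2B$ in place of $B$.
It gives
\begin{equation}\label{eq:cross}
 |F(z_*)|\le e^{-cV}\,\Sigma(z_*)\tilde\Sigma(z_*).
\end{equation}

\paragraph{(v) Risk.}
By \eqref{eq:den} and \eqref{eq:cross}, there is $\xi=Ce^{-cV}\le1/2$ such that
\[
 \tilde t\ge t-\xi,\qquad |G\tilde H-H\tilde G|\le\xi\,\Sigma\tilde\Sigma\quad\text{at }z_*.
\]
If $t\ge\sqrt{2\xi}$, then $\tilde t\ge t/2$, and
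\[
 |\hat\eta_n-\eta(x)|\le\frac{\xi}{t\tilde t}\le\frac{2\xi}{t^2}\le\frac{\sqrt{2\xi}}t .
\]
If $t<\sqrt{2\xi}$, the bound $\sqrt{2\xi}/t$ holds because $\hat\eta_n\in[0,1]$.
The $\pi_j$ are densities, so the mean of $1/t$ over the query is at most $C_0Me^s$.
Consequently,
\[
 \E|\hat\eta_n(X_*)-\eta(X_*)|\le Ce^se^{-cV}+2V\exp(-n^{1/3}/32).
\]
The definition of $V$ and the bound $\log B\le C\log(qd)$ prove the first assertion.

For the last assertion, all exponents vanish, and we need only assume that $V$ exceeds a constant.
The error at $z_*$ in (iii) becomes $z_*^V+\tau$.
In (iv), $|F|\le M^2$ on the unit disc, so the three-circles theorem and \eqref{eq:tiny} give $|F(z_*)|\le Ce^{-cV}$ directly.
Step (v) is unchanged.\qed

\section{Proof of the lower bound in Theorem~\ref{th:lower}}\label{supp:lower}

Identify the feature space with $\{\pm1\}^d$.
Write $\chi_A(x)=\prod_{i\in A}x_i$, so that $\T_w\chi_A=w^{|A|}\chi_A$.
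Inner products and $L^1$ norms refer to the uniform measure.

In both constructions below, $Y$ is a fair coin, $X$ is uniform given $Y=0$, and $X$ has density $p$ given $Y=1$.
A rule that predicts $1$ with probability $g(x)$ has error $\frac12-\frac12\langle g,p-1\rangle$.
The Bayes error is $\frac12-\frac14\|p-1\|_1$.

\subsection{The term $\log(d/\eps)\log d$}

Take $m=\lfloor d/\ell\rfloor$ disjoint blocks $x^{(1)},\dots,x^{(m)}$, each of $\ell=\lfloor d^{1/4}\rfloor$ coordinates.
Put
\[
 t=16\eps\le1,\qquad K=\Bigl\lfloor\log_2\frac{d^{1/4}}{4t}\Bigr\rfloor,\qquad J=\binom\ell K .
\]
For large $d$, we have $c\log(d/\eps)\le K\le d^{1/8}$, and so $J\ge(\ell/K)^K\ge d^{K/10}$.
For $\sigma\in\{\pm1\}^J$, define
\[
 f_\sigma=\frac{t}{\sqrt{mJ}}\sum_{A\subset[\ell],\,|A|=K}\sigma_A\chi_A,\qquad
 p_\sigma(x)=\prod_{b=1}^m\bigl(1+f_\sigma(x^{(b)})\bigr).
\]

Call $\sigma$ \emph{good} if $\|f_\sigma\|_\infty\le2t\sqrt{\ell/m}$.
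By Hoeffding's inequality, a uniform $\sigma$ is good with probability at least $1-2^{\ell+1}e^{-2\ell}\ge1/2$.
For good $\sigma$, we have $\|f_\sigma\|_\infty\le2^{-K}$.
Hence $p_\sigma$ is a density, and $\T_wp_\sigma=\prod_b(1+w^Kf_\sigma(x^{(b)}))$ has no zero in $|w|<2$.
The distribution therefore belongs to $\Q(2,\delta,0)$.

\paragraph{The Bayes error.}
Let $\sigma$ be good.
Under the uniform measure, put $u=\E e^{\mathrm{i}f_\sigma/t}$ and $u'=\E f_\sigma e^{\mathrm{i}f_\sigma/t}$.
We have $\E f_\sigma=0$, $\E f_\sigma^2=t^2/m$ and $\|f_\sigma/t\|_\infty=o(1)$ as $d\to\infty$.
Thus $u=1-(1+o(1))/(2m)$ and $u'=(1+o(1))\,\mathrm{i}t/m$, uniformly in $t$ and $\sigma$.
Testing $p_\sigma-1$ against $\exp(\mathrm{i}\sum_bf_\sigma(x^{(b)})/t)$ gives
\[
 \|p_\sigma-1\|_1\ge|(u+u')^m-u^m|=(1+o(1))\,e^{-1/2}|e^{\mathrm{i}t}-1|\ge t/2 .
\]
So the Bayes error is at most $1/2-2\eps$.

\paragraph{The error of a classifier.}
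Let $\bar P$ be the joint law of the sample and the labelled query, averaged over good $\sigma$.
Let $P_0$ be the uniform law on the same space.
The likelihood ratios for $\sigma$ and $\sigma'$ have inner product
\[
 \Bigl(\tfrac12+\tfrac12(1+\langle f_\sigma,f_{\sigma'}\rangle)^m\Bigr)^{n+1}
 \le\exp\bigl((n+1)|\sigma\cdot\sigma'|/J\bigr).
\]
For independent uniform $\sigma$ and $\sigma'$, the variable $\sigma\cdot\sigma'/\sqrt J$ is sub-Gaussian.
If $n+1\le J^{1/4}$, it follows that
\[
 \chi^2(\bar P\,\|\,P_0)\le4\E\bigl[e^{(n+1)|\sigma\cdot\sigma'|/J}-1\bigr]\le CJ^{-1/4}\le\eps^2 .
\]
Every classifier has error $1/2$ under $P_0$, and hence error at least $1/2-\eps$ under $\bar P$.
Its excess risk is therefore at least $\eps$ for some good $\sigma$.
This proves $\log n_*(\eps)\ge c\log(d/\eps)\log d$.

\subsection{The term $s\log d$}

We may assume $s\ge4\log d$, since otherwise the preceding bound suffices.
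Now put $K=\lfloor s/4\rfloor$ and $J=\binom dK\ge d^{9K/10}$.
Let $\sigma$ be uniform on the unit sphere of $\mathbb{R}^J$, and let
\[
 p_\sigma=\Bigl(\sum_{|A|=K}\sigma_A\chi_A\Bigr)^2 .
\]
This is a density, and $\E_\sigma p_\sigma(x)=1$ for every $x$.
The Cauchy--Schwarz inequality gives $\|p_\sigma-p_{\sigma'}\|_1\le2\|\sigma-\sigma'\|_2$.
Also, $\E_\sigma\|p_\sigma-1\|_1\to\E|Z^2-1|>0.96$ as $J\to\infty$, where $Z$ is standard normal.

By concentration on the sphere, with probability tending to one,
\begin{equation}\label{eq:good2}
 \|p_\sigma-1\|_1\ge0.9,\qquad\|p_\sigma\|_\infty\le4d .
\end{equation}
The second bound uses $\mathbb{P}(p_\sigma(x)>4d)\le2e^{-2d}$ and a union bound.
Concentration also gives $\mathbb{P}(\langle g,p_\sigma-1\rangle>1/20)\le2e^{-cJ}$ for each fixed $g:\{\pm1\}^d\to[0,1]$.

A classifier determines one such $g$ for each of the $2^{(d+1)n}$ possible samples.
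If $n\le c'J/d$, a union bound gives a $\sigma$ that satisfies \eqref{eq:good2} and has $\langle g,p_\sigma-1\rangle\le1/20$ for all these $g$.
Its excess risk is at least $0.9/4-1/40>\eps$.

It remains to check that this distribution belongs to the class.
The polynomial $\T_wp_\sigma(x)$ has degree at most $2K$.
It is bounded by $4d$ on $[-1,1]$, where $\T_w$ is an averaging operator.
Bernstein's inequality for the growth of polynomials gives, for $|w|\le3/2$,
\[
 |\T_wp_\sigma(x)|\le4d\bigl(|w|+\sqrt{1+|w|^2}\bigr)^{2K}\le4d\cdot16^K\le e^s .
\]
So (C-2) holds with $\pi_1\equiv1$.
This proves $\log n_*(\eps)\ge cs\log d$.\qed

\section{Proof of Proposition~\ref{prop:ex}}\label{supp:ex}

(i) On $\Omega_\delta$, each factor in the kernel of $\T_w$ has modulus at most $2q$.

(ii) Take $\alpha_j$ and $\beta_j$ to be the coefficients of $\pi_j$ in $\eta\mu_I$ and $\mu_I$. They lie in $[0,1]$.

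(iii) First allow the $\nu_i$ to be complex measures with total mass $1$ and total variation at most $2$.
Write $U=\sum_AU_A$, $Z=\int e^U\mathrm{d}\nu$ and $\langle f\rangle=Z^{-1}\int fe^U\mathrm{d}\nu$.
We prove by induction on the number of variables that \eqref{eq:weak} implies
\begin{equation}\label{eq:ind}
 Z\ne0,\qquad|\langle f\rangle|\le3^{|A|}\|f\|_\infty\quad\text{whenever $f$ depends only on $\sigma_A$.}
\end{equation}

The case of no variables is trivial.
Fix a variable $i$, and let $Z(a)$ be the integral over the other variables when $\sigma_i=a$.
Condition \eqref{eq:weak} is preserved by fixing a variable and by taking convex combinations of interactions.
Interpolate linearly between the interactions with $\sigma_i=a$ and those with $\sigma_i=a'$.
By induction, the integral never vanishes along this path, and its logarithmic derivative has modulus at most
\[
 \sum_{A\ni i}2\cdot3^{|A|-1}\|U_A\|_\infty\le1/12.
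\]
Hence $|Z(a')/Z(a)-1|\le0.1$, and $|Z/Z(a)|\ge0.8$.
If $i\in A$, integrating over $\sigma_i$ last gives $|\langle f\rangle|\le(2\cdot1.1/0.8)\,3^{|A|-1}\|f\|_\infty$.
The case $A=\emptyset$ is immediate, so \eqref{eq:ind} follows.

Now return to probability measures, and fix $x$ and $w\in\Omega_{b/6}$.
For $i\le d$, put $u_i=q\,\nu_i(t_i=x_i)\in[b,1/b]$, and replace $\nu_i$ by
\[
 \frac{1-w+qw\mathbf{1}(t_i=x_i)}{1-w+wu_i}\,\nu_i .
\]
Let $w_0\in[0,1]$ be nearest to $w$, and put $v_i=1-w_0+w_0u_i$.
Then $v_i\ge\min\{1,u_i\}\ge b(1+u_i)/2$.
It follows that $|1-w+wu_i|\ge2v_i/3$ and $|1-w|+|w|u_i\le4v_i/3$.
So the new measure has mass $1$ and total variation at most $2$.

Let $\pi$ be the density of the features.
Then $\T_w\pi(x)$ is a non-zero multiple of the new $Z$, and so it does not vanish.
Moreover, \eqref{eq:ind} gives
\[
 |\T_w(\eta\pi)(x)/\T_w\pi(x)|=|\langle\eta\rangle|\le\sum_A3^{|A|}\|\eta_A\|_\infty .
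\]
Applying this to each mixture component proves (C-2).

(iv) Let $p$ be the density of the vector $Z$, and put $\lambda=(1-w)/(1+w)$.
For $|w|<1$, both $\lambda$ and $1/\lambda$ have positive real part, so
\[
 \T_wp(x)=(1+w)^d\lambda^{\sum_ix_i}\,\E\prod_i\bigl(\lambda^{1-2x_i}\bigr)^{Z_i}\ne0 .
\]
Flipping the bits replaces $w$ by $(1-\delta)w$, which has modulus less than $1$ on $\Omega_\delta$.\qed

\end{document}
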